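# Multi-agent Performative Prediction: Exact Thresholds from Constant to Linear to Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When many agents deploy models that shift each other's data, retraining converges if the sensitivity $\rho$ of the system is below one, and natural learning dynamics can be chaotic if it is large. We determine what any learning procedure can achieve for each $\rho>1$. Each of $n$ agents has a parameter in $[-1,1]$, sensitivity is measured in the maximum norm, and the goal is to bring every agent within $\epsilon$ of its best response. The optimal number of deployments is constant if $\epsilon>\frac{\rho-1}{\rho}$, linear in $n$ if $\frac{\rho-1}{\rho+1}<\epsilon\le\frac{\rho-1}{\rho}$, and exponential in $n$ if $\epsilon<\frac{\rho-1}{\rho+1}$. The linear bound is attained by a new decentralized rule in which each agent stores two numbers besides its model. In the exponential phase the problem is also PPAD-complete, and no algorithm can prevent a constant fraction of the agents from staying unstable for exponentially many rounds. The same arguments show that Goebel's minimal displacement function for the unit ball of $\ell_\infty$ equals $\frac{\rho-1}{\rho+1}$.

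## 1 Introduction

A deployed model often changes the data on which its successor is trained. Perdomo et al. [17] formalized this as performative prediction. They showed that retraining reaches a stable model when a sensitivity parameter $\rho$ is less than one. That condition becomes demanding when many agents act on the same environment, because their influences add up.

Piliouras and Yu [18] introduced a multi-agent version of the framework. They proved that exponentiated gradient descent passes from global convergence to Li–Yorke chaos as the collective influence grows. They asked whether such a threshold is generic, and whether it persists for other learning algorithms and general distribution maps. We study this question for all algorithms and all distribution maps of a given sensitivity at once.

> **Question.** How strong can performative feedback be before *no* learning procedure can stabilize a large system? Can agents who do not communicate reach that limit?

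Consider funds whose forecasts move the prices that other funds forecast. If this market keeps fluctuating, the funds may simply be using a poor update rule. It is also possible that a regulator who saw all the data and chose all the forecasts would fail as well. We locate the exact boundary between these two situations.

### 1.1 Our model

Agent $i\in[n]$ deploys a parameter $\theta_i\in[-1,1]$. Up to an affine change of variable, this is the two-feature simplex of the chaos theorem in [18]. The profile $\theta$ determines a data distribution, on which agent $i$ has a best response $f_i(\theta)$. As in [14, 15], different agents may predict different outcomes.

Our only assumption is that $f$ is $\rho$-Lipschitz in the maximum norm: if no agent moves by more than $t$, then no best response moves by more than $\rho t$. The distribution map may be nonlinear, and it need not have a potential. It is unknown to the agents, who learn about it by deploying models. A profile is $\epsilon$-stable if every agent is within $\epsilon$ of its best response.

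### 1.2 Our results

Fix $\rho>1$ and write
$$\epsilon_*:=\frac{\rho-1}{\rho+1}.$$
Theorem 4.1 gives the optimal worst-case number of deployments needed to reach an $\epsilon$-stable profile.

| Accuracy | Equivalent condition on $\rho$ | Deployments |
|---|---|---|
| $\epsilon>1-1/\rho$ | $\rho<\frac1{1-\epsilon}$ | $O(1)$ |
| $\epsilon_*<\epsilon\le1-1/\rho$ | $\frac1{1-\epsilon}\le\rho<\frac{1+\epsilon}{1-\epsilon}$ | $\Theta(n)$ |
| $\epsilon<\epsilon_*$ | $\rho>\frac{1+\epsilon}{1-\epsilon}$ | $2^{\Theta(n)}$ |

The first row is the classical guarantee of regularization. Our main positive result (Theorem 4.2) passes this barrier and reaches every $\epsilon>\epsilon_*$. Each agent observes only its own best response, possibly with noise, and does not need to know $n$. With exact feedback the deployed profiles converge.

In the other direction, our lower bounds allow centralized randomized algorithms that observe the whole distribution. Theorem 4.5 shows that a constant fraction of the agents can be kept at distance at least $\epsilon_*$ from their best responses for exponentially many rounds. If a small fixed fraction of unstable agents is tolerated, the number of deployments therefore jumps at $\epsilon_*$ directly from constant to exponential. Theorem 4.6 shows that, unless PPAD has polynomial-time algorithms, $\epsilon_*$ is also the threshold for polynomial time when the distribution map is known.

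These are also statements about Brouwer's theorem. They give the exact approximability threshold for fixed points of Lipschitz self-maps of the cube in the maximum norm, for every Lipschitz constant above one. With infinitely many agents, $\epsilon_*$ becomes a threshold for existence (Theorem 5.1). This solves the minimal displacement problem for the unit ball of $\ell_\infty$.

**Related work.** Narang et al. [15] prove convergence in multi-agent performative prediction under contraction and monotonicity conditions. Mahrous and Di Pietro [14] obtain contraction in a weighted maximum norm when a spectral radius is below one. Above one, they give a statistical lower bound for horizons of order $1/(\rho-1)$. Farina and Perdomo [8, 9] avoid sensitivity assumptions by stabilizing mixtures of models, whereas we study single profiles.

The closest work is by Anagnostides et al. [1]. In their normalization, performative stability is PPAD-complete already for $\rho=1+O(\epsilon)$. Together with algorithms for mildly expansive maps [6], this locates a transition up to constant factors in $\rho-1$. For the maximum norm we show that there are two transitions, and we find both exactly for all $\rho$. Exponential query lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [12]. Babichenko [2] and Rubinstein [19] extended them to randomized algorithms and to average error. Those bounds hold for sufficiently small constant accuracy.

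Goebel [10] asked how far a $\rho$-Lipschitz self-map of a Banach space ball can move every point. He proved the upper bound $1-1/\rho$, which is sharp in $c_0$ and $C[0,1]$; see [11]. Bolibok [3] gave lower bounds for $\ell_\infty$. To our knowledge, the exact value for $\ell_\infty$ was not known.

We borrow several ideas. Our learning rule turns the Chebyshev-center argument for nonexpansive maps [13, 20, 21] into an algorithm for expansive maps. Our lower bounds use the purification gates of Deligkas et al. [5], a version of the tube construction of [12] with codewords as in [19], and hidden random directions as in [4]. The linear lower bound adapts the LeadingOnes problem [7].

## 2 Preliminary

Throughout, $\|\cdot\|$ is the maximum (or supremum) norm and $x_+=\max\{x,0\}$. We write $\Pi_C$ for the projection onto an interval $C$, and $\operatorname{clip}=\Pi_{[-1,1]}$.

### 2.1 Multi-agent Performative Prediction

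An *instance* consists of a distribution map $\mathcal D$ on $[-1,1]^n$ and losses $\ell_1,\dots,\ell_n$. We assume that each agent has a unique *best response*
$$f_i(\theta):=\operatorname*{arg\,min}_{p\in[-1,1]}\ \mathbb E_{\mathbf z\sim\mathcal D(\theta)}\,\ell_i(\mathbf z,p).$$

**Definition 2.1.** An instance is *$\rho$-sensitive* if $\|f(\theta)-f(\theta')\|\le\rho\|\theta-\theta'\|$ for all $\theta,\theta'$. The *gap* of agent $i$ at $\theta$ is $|f_i(\theta)-\theta_i|$. A profile is *$\epsilon$-stable* if all gaps are at most $\epsilon$, and *performatively stable* if they all vanish. It is *performatively optimal* if it minimizes $\sum_i\mathbb E_{\mathbf z\sim\mathcal D(\theta)}\ell_i(\mathbf z,\theta_i)$.

All our lower bounds use the following instances.

**Definition 2.2.** Given $f:[-1,1]^n\to[-1,1]^n$, the *regression instance* of $f$ has data $\mathbf z=f(\theta)+\mathbf x_0\in\mathbb R^n$, where $\mathbf x_0$ is standard Gaussian noise, and losses $\ell_i(\mathbf z,p)=(\mathbf z_i-p)^2$.

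### 2.2 Learning dynamics

In each round a profile $\theta$ is deployed. A *centralized* algorithm then observes $\mathcal D(\theta)$. It may use randomness and unlimited computation to choose the next profile. Under an *uncoupled* rule, agent $i$ observes only an estimate $y_i\in[-1,1]$ of $f_i(\theta)$, which it obtains by retraining, and updates its parameter from its own history. The feedback has *error* $\xi$ if $|y_i-f_i(\theta)|\le\xi$ for all agents and rounds.

Let $T(n,\rho,\epsilon)$ be the least $T$ for which some centralized algorithm, on every $\rho$-sensitive instance, deploys an $\epsilon$-stable profile within $T$ rounds with probability at least $2/3$.

## 3 Multi-agent Performative Learning: Stability and Optimality

We begin with two standard facts, proved in Appendix A. The first identifies $\rho$ with the parameter of [17]. It also shows that stability and optimality coincide in our regression instances, as they do in the model of [18].

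**Proposition 3.1.**

1. Suppose each $\ell_i(\mathbf z,\cdot)$ is differentiable and $\gamma$-strongly convex, and its derivative is $\beta$-Lipschitz in $\mathbf z$. If $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le s\|\theta-\theta'\|$ for all $\theta,\theta'$, then the instance is $(s\beta/\gamma)$-sensitive.
2. The regression instance of a $\rho$-Lipschitz map $f$ satisfies these conditions with $s\beta/\gamma=\rho$, and its best response map is $f$. Its total loss at $\theta$ exceeds the performative optimum by exactly $\sum_i(f_i(\theta)-\theta_i)^2$.

The second fact is Goebel's bound [10], read as a guarantee for ridge regression.

**Proposition 3.2.** Let $1-1/\rho<\epsilon<1$, and choose $\kappa$ with $\rho<\kappa<1/(1-\epsilon)$. On every $\rho$-sensitive instance, the rule $\theta_i\leftarrow f_i(\theta)/\kappa$ reaches an $\epsilon$-stable profile in a number of rounds that does not depend on $n$.

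## 4 Multi-agent Performative Learning: Convergence and Hardness

We now state the main theorem. Section 4.1 gives the learning rule, and Sections 4.2 and 4.3 give the matching lower bounds.

**Theorem 4.1 (Three phases).** Fix $\rho>1$ and $\epsilon\in(0,1)$. As $n\to\infty$,
$$T(n,\rho,\epsilon)=\begin{cases}O(1)&\text{if }\epsilon>1-1/\rho,\\ \Theta(n)&\text{if }\epsilon_*<\epsilon\le1-1/\rho,\\ 2^{\Theta(n)}&\text{if }\epsilon<\epsilon_*.\end{cases}$$
Deterministic uncoupled rules attain the first two bounds.

*Proof.* The first case is Proposition 3.2. The second follows from Theorems 4.2 and 4.4. The lower bound in the third case is Theorem 4.5. For the upper bound, deploy every point of a grid of mesh at most $\epsilon/(1+\rho)$. By Brouwer's theorem $f$ has a fixed point, and the nearest grid point is $\epsilon$-stable. ∎

### 4.1 Converging with Two Numbers of Memory

Given $\epsilon\in(\epsilon_*,1)$, set
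$$\delta=\frac{\epsilon-\epsilon_*}5,\qquad \eta=\epsilon_*+\delta,\qquad \tau=1+\Big\lceil\frac1{2\delta}\log\frac4\delta\Big\rceil .$$
For any $\eta\in(\epsilon_*,1)$ we put $R=1-\eta$ and $\kappa=\frac{1+\eta}{1-\eta}$. Then
$$\kappa>\rho\qquad\text{and}\qquad(\kappa-1)R=2\eta.\tag{1}$$

Agent $i$ keeps a *record interval* $[a_i,b_i]$ with $-R\le a_i\le0\le b_i\le R$. Its *core* consists of those of its points that lie within distance $R$ of both endpoints:
$$C_i=\big[\max\{a_i,\,b_i-R\},\ \min\{b_i,\,a_i+R\}\big].\tag{2}$$
The core contains $0$. We write $c_i$ for its midpoint.

**Retraining with records.** Start from $\theta_i=a_i=b_i=0$. In round $t=1,2,\dots$, agent $i$ deploys $\theta_i$, observes $y_i$, and takes two steps.

1. If $\tau$ divides $t$, it checks its records. If $y_i>b_i+\eta+\delta$, it sets $b_i\leftarrow y_i-\eta$. If $y_i<a_i-\eta-\delta$, it sets $a_i\leftarrow y_i+\eta$.
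2. Using its current core, it sets
$$\theta_i\leftarrow\Pi_{C_i}\Big(c_i+\frac{y_i-c_i}\kappa\Big).\tag{3}$$

We call each block of $\tau$ rounds an *epoch*.

**Theorem 4.2 (Convergence).** Let $\epsilon\in(\epsilon_*,1)$. Suppose all agents retrain with records on a $\rho$-sensitive instance, with feedback error $\xi\le\delta^2/4$. Then for each agent there are at most $2/\delta$ epochs in whose last round its gap exceeds $\epsilon$. Moreover:

1. an $\epsilon$-stable profile is deployed within $O(n\delta^{-2}\log(1/\delta))$ rounds;
2. for each $\alpha\in(0,1)$, a profile in which at most $\alpha n$ gaps exceed $\epsilon$ is deployed within $O(\alpha^{-1}\delta^{-2}\log(1/\delta))$ rounds;
3. if $\xi=0$, the deployed profiles converge to an $\epsilon$-stable profile.

The implied constants are absolute.

In a regression instance, clipped means of $O(\delta^{-4}\log(nT/p))$ samples per round give the required feedback error for $T$ rounds with probability at least $1-p$.

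Informally, the shrinkage in (3) makes the joint update a contraction, at the price of a bias proportional to the length of the interval used. A core is at most half as long as $[-R,R]$, so its bias is at most half as large. The danger is that the best response lies far outside the core. Suppose the top of an agent's core has been cut off at $a_i+R$. This happened because the agent once saw a very low best response. Since *all* agents stay in their cores, the current profile is within $R$ of the profile that produced that observation. The current best response therefore cannot be very high.

To make this precise, call a box $B=\prod_i[a_i,b_i]$ of record intervals *$\xi$-certified* if, for every $i$,
$$\Big(b_i=0\ \text{ or }\ \sup_Bf_i\ge b_i+\eta-\xi\Big)\quad\text{and}\quad\Big(a_i=0\ \text{ or }\ \inf_Bf_i\le a_i-\eta+\xi\Big).$$
The next lemma says that an agent with a large gap must be breaking a record. It allows an arbitrary set of agents, which we use in Section 5.

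**Lemma 4.3 (Core lemma).** Let $I$ be a set, let $f:[-1,1]^I\to[-1,1]^I$ be $\rho$-Lipschitz, and let $\eta\in(\epsilon_*,1)$ and $\xi\ge0$. Let $B$ be a $\xi$-certified box with core $C=\prod_iC_i$. Then
$$\Phi(\theta)_i:=\Pi_{C_i}\big(c_i+(f_i(\theta)-c_i)/\kappa\big)$$
is a $(\rho/\kappa)$-contraction of $C$. Its fixed point $z$ satisfies, for all $i$,
$$f_i(z)-z_i\le\max\{\eta+\xi,\ f_i(z)-b_i\},\qquad z_i-f_i(z)\le\max\{\eta+\xi,\ a_i-f_i(z)\}.$$

*Proof.* Projections are nonexpansive, which gives the contraction. By (2), the length of $C_i$ is at most
$$\min\{b_i-a_i,\ 2R-(b_i-a_i)\}\le R,$$
and $\|z-x\|\le R$ for all $x\in B$. We prove the first inequality; the second is symmetric.

If $z_i$ is not the upper endpoint of $C_i$, then $z_i\ge c_i+(f_i(z)-c_i)/\kappa$. Hence, by (1),
$$f_i(z)-z_i\le(\kappa-1)(z_i-c_i)\le(\kappa-1)R/2=\eta .$$

Otherwise $z_i=b_i$ or $z_i=a_i+R$. If $z_i=b_i$, there is nothing to prove. If $z_i=a_i+R$ and $a_i=0$, then $f_i(z)-z_i\le1-R=\eta$. If $z_i=a_i+R$ and $a_i<0$, then certification and (1) give
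$$f_i(z)\le\inf_Bf_i+\rho R\le a_i-\eta+\xi+\kappa R=z_i+\eta+\xi.\qquad∎$$

Theorem 4.2 follows because each epoch brings the profile close to $z$, and each agent can update its records at most $2/\delta$ times. The details are in Appendix B.

### 4.2 Linear Slowdown beyond Regularization

The factor $n$ in Theorem 4.2 is necessary as soon as Proposition 3.2 stops applying.

**Theorem 4.4.** Let $\epsilon\le1-1/\rho$. There is a distribution over $\rho$-sensitive regression instances on which every centralized algorithm has probability at most $e^{-n/8}$ of deploying an $\epsilon$-stable profile within $n/4$ rounds.

In these instances each agent has a hidden sign. The sign becomes visible only when all earlier agents deploy parameters of the correct sign. The proof is in Appendix C.

### 4.3 Instability for Every Learning Algorithm

We now show that the accuracy $\epsilon_*$ cannot be improved.

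**Theorem 4.5 (Persistent instability).** There are absolute constants $c>0$ and $n_0$ with the following property. For every $\rho>1$ and $n\ge n_0$, there is a distribution over $\rho$-sensitive regression instances such that, for every centralized algorithm, with probability at least $1-e^{-cn}$, each of the first $e^{cn}$ deployed profiles has at least $cn$ agents with gap at least $\epsilon_*$.

This also bears on optimality, by Proposition 3.1. In regression instances, Theorem 4.2 gives an average excess loss of at most $\epsilon_*^2+\alpha$, for any $\alpha>0$, in a number of rounds independent of $n$. Guaranteeing less than $c\,\epsilon_*^2$ takes exponentially many rounds.

Knowing the distribution map does not move the threshold.

**Theorem 4.6 (Computational hardness).** Fix rational numbers $\rho>1$ and $0<\epsilon<\epsilon_*$. Finding an $\epsilon$-stable profile of a $\rho$-sensitive regression instance is PPAD-complete, even when each $f_i$ is an explicit piecewise linear function of at most three parameters.

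Both proofs use one device, which explains the value of $\epsilon_*$. Let $r=1-\epsilon_*=\frac2{\rho+1}$. Define the *reading* of a profile by $u_i=\operatorname{clip}(\theta_i/r)$. Call agent $i$ *pure* if $u_i\in\{-1,1\}$, and *settled* if its gap is strictly less than $\epsilon_*$.

**Lemma 4.7 (Signals).** Let $s_i:[-1,1]^I\to[-1,1]$, $i\in I$, be $2$-Lipschitz functions, and define
$$f_i(\theta)=\operatorname{clip}\big(\theta_i+\epsilon_*s_i(u)\big).\tag{4}$$
Then $f$ is $\rho$-Lipschitz. If agent $i$ is settled and $s_i(u)\in\{-1,1\}$, then $u_i=s_i(u)$.

*Proof.* The Lipschitz constant is at most $1+2\epsilon_*/r=\rho$. If $s_i(u)=1$, the gap equals $\min\{\epsilon_*,1-\theta_i\}$. A settled agent then has $\theta_i>r$, so $u_i=1$. The other sign is symmetric. ∎

The constant $2$ is just enough to implement the purification gate of [5]. Give two *children* of agent $j$ the signals
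$$\operatorname{clip}(2u_j+1)\qquad\text{and}\qquad\operatorname{clip}(2u_j-1).\tag{5}$$
The first signal is $1$ when $u_j\ge0$, and the second is $-1$ when $u_j\le0$. If $j$ is pure, both signals equal $u_j$. Lemma 4.7 therefore gives the following property.

**(P)** If both children are settled, then at least one of them is pure. If in addition $j$ is pure, then both children have reading $u_j$.

*Proof of Theorem 4.6.* Membership is the standard membership of approximate Brouwer fixed points in PPAD [16].

For hardness we use the theorem of [5] that the following problem, Pure-Circuit, is PPAD-complete. The input is a set of nodes and a set of gates, possibly with cycles, such that each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied. There are two types of gate.

- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$.
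- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Create one agent for each node. Give the outputs of a PURIFY gate the signals (5). Give the output of a NOR gate with inputs $j,k$ the signal $-\max\{u_j,u_k\}$. Define $f$ by (4).

In an $\epsilon$-stable profile all agents are settled. Decode the reading $1$ as $1$, the reading $-1$ as $0$, and every other reading as $\bot$. By Lemma 4.7 and (P), all gates are satisfied. ∎

#### From a Hidden Path to Persistent Instability

To prove Theorem 4.5, we first build a hard map with poor constants. We then use (P) to raise its gap to $\epsilon_*$ while lowering its sensitivity to $\rho$. The first step consists of two lemmas, proved in Appendix D. We write $\mathbb N=\{0,1,\dots\}$ and $L=220$.

**Lemma 4.8 (Path map).** There is a map $\mu$ from $\ell_\infty(\mathbb N)$ to the probability vectors on $\mathbb N$ such that, for all $x,x'$ and all $j\in\mathbb N$:

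1. $\sum_t|\mu_t(x)-\mu_t(x')|\le L\|x-x'\|$;
2. $\|\mu(x)-x\|\ge1/20$;
3. if $x_t=0$ for all $t>j$, then $\mu_t(x)=0$ for all $t>j+2$.

For $z\in\mathbb R^m$, let $|z|_1=\frac1m\sum_i|z_i|$.

**Lemma 4.9 (Hidden path).** Let $c_0=10^{-5}$, and let $m$ be sufficiently large. There is a random map $g:[-1,1]^m\to[-1,1]^m$ that always satisfies
$$\|g(z)-g(z')\|\le L\,|z-z'|_1$$
and has the following property. For every algorithm that queries $g$, with probability at least $1-e^{-c_0m}$, each of its first $e^{c_0m}$ queries $z$ satisfies $|g(z)-z|_1\ge1/40$.

*Proof of Theorem 4.5.* Let $K=2^{16}$ and $m=\lfloor n/(2K-1)\rfloor$, and draw $g$ from Lemma 4.9.

*The instance.* Arrange the agents in $m$ complete binary trees with $K$ leaves each. Leftover agents get the signal $0$. The children of every internal node get the signals (5). It remains to define the signals of the roots.

Given a reading $u$, define $z=z(u)\in[-1,1]^m$ by
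$$z_i=\frac1K\sum_{l\text{ a leaf of tree }i}\operatorname{clip}(2u_l).\tag{6}$$
Let $V_i$ be the set of readings with at most one impure leaf in tree $i$ and at most $2m$ impure leaves in total. Put
$$w_i(u)=\big(1-2\operatorname{dist}(u,V_i)\big)_+,\qquad h_i(u)=80\big(g_i(z)-z_i\big).$$
The root of tree $i$ gets the signal
$$s^{(i)}=\max\{-w_i,\ \min\{w_i,h_i\}\}.\tag{7}$$
Define $f$ by (4).

*Sensitivity.* By Lemma 4.7, it suffices to show that $s^{(i)}$ is $2$-Lipschitz. The function $w_i$ is $2$-Lipschitz.

Suppose $w_i(u)>0$. Then $u$ lies in the open ball of radius $1/2$ around some $\bar u\in V_i$. On this ball, $\operatorname{clip}(2u_l)$ is constant for every leaf $l$ that is pure in $\bar u$. So on this ball $z_i$ is $(2/K)$-Lipschitz, and $z$ is $(4/K)$-Lipschitz as a map into $|\cdot|_1$. Hence $h_i$ has Lipschitz constant at most $80(4L+2)/K\le2$ there, and so does $s^{(i)}$.

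Now take any two readings $u,u'$. If $w_i$ is positive on the segment between them, the local bound gives $|s^{(i)}(u)-s^{(i)}(u')|\le2\|u-u'\|$. If $w_i$ vanishes somewhere on the segment, then
$$|s^{(i)}(u)-s^{(i)}(u')|\le w_i(u)+w_i(u')\le2\|u-u'\|.$$

*Decoding.* Fix a profile, and call a tree *good* if all its agents are settled. Suppose that at most $m/K$ trees are not good.

By (P) and induction on the depth, each level of a good tree has at most one impure agent. The total number of impure leaves is therefore at most $m+(m/K)K=2m$. Thus $w_i(u)=1$ for every good tree $i$.

Suppose a good tree has $g_i(z)-z_i\ge1/80$. Then its root has signal $1$, and hence reading $1$. By (P) all its leaves have reading $1$, so $z_i=1$. This contradicts $g_i(z)\le1$. The case $g_i(z)-z_i\le-1/80$ is excluded in the same way. Hence
$$|g(z)-z|_1\le\frac1{80}+\frac2K<\frac1{40}.$$

*Conclusion.* A deployment of $\theta$ can be simulated with the single query $z(u)$ to $g$. By Lemma 4.9, with probability at least $1-e^{-c_0m}$, each of the first $e^{c_0m}$ deployments has more than $m/K$ trees that are not good. Each such tree contains an agent with gap at least $\epsilon_*$. Since $m\ge n/(4K)$ for large $n$, the theorem follows. ∎

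## 5 Infinitely Many Agents

For a Banach space $X$ with closed unit ball $B_X$, Goebel's minimal displacement function is
$$\psi_X(\rho)=\sup\Big\{\inf_{x\in B_X}\|f(x)-x\|_X\ :\ f:B_X\to B_X\text{ is }\rho\text{-Lipschitz}\Big\}.$$
For the real space $X=\ell_\infty$, this is the best accuracy that can be guaranteed to countably many agents, regardless of computation.

**Theorem 5.1.** For every $\rho>1$, $\ \psi_{\ell_\infty}(\rho)=\dfrac{\rho-1}{\rho+1}$.

*Proof.* For the upper bound, fix $f$ and $\eta\in(\epsilon_*,1)$. The box $\{0\}$ is $0$-certified. Given a chain of $0$-certified boxes, the smallest closed box containing all of them is again $0$-certified. By Zorn's lemma there is a maximal $0$-certified box $B$.

Let $z\in B$ be the point given by Lemma 4.3. If $f_i(z)-b_i>\eta$ for some $i$, then raising $b_i$ to $f_i(z)-\eta\le R$ gives a larger $0$-certified box. So $f_i(z)-b_i\le\eta$ for all $i$, and likewise $a_i-f_i(z)\le\eta$. Lemma 4.3 now gives $\|f(z)-z\|\le\eta$. Finally, let $\eta$ decrease to $\epsilon_*$.

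For the lower bound, repeat the construction in the proof of Theorem 4.5 with one tree for each $i\in\mathbb N$. Take $g=\mu$ from Lemma 4.8. Let every $V_i$ be the set of readings with at most one impure leaf in each tree.

On the open ball of radius $1/2$ around a point of $V_i$, the map (6) is $(2/K)$-Lipschitz in the supremum norm. So $h_i$ has Lipschitz constant at most $160(L+1)/K\le2$ there. As before, the signals (7) are $2$-Lipschitz and $f$ is $\rho$-Lipschitz.

If all agents were settled at some $\theta$, the decoding step would give $\|\mu(z)-z\|\le1/80$. This contradicts Lemma 4.8. Hence $\|f(\theta)-\theta\|\ge\epsilon_*$ for every $\theta$. ∎

## 6 Conclusion

A sharp loss of stability under strong feedback occurs for every learning algorithm. At accuracy $\epsilon$, the critical sensitivity is $\frac{1+\epsilon}{1-\epsilon}$. Below it, agents who never communicate can stabilize every instance in a linear number of rounds. Above it, a central planner needs exponentially many rounds on some instances.

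The results extend to agents with parameters in $[-1,1]^d$, with sensitivity and gaps measured in the maximum norm, by treating each coordinate as an agent. Three questions remain open.

- We do not determine the number of deployments at $\epsilon=\epsilon_*$ itself.
- Our hard instances are nonlinear and use a separate outcome for each agent. Linear location-scale maps may have a different computational threshold.
- The core lemma uses the geometry of boxes. The exact thresholds for Euclidean balls and for high-dimensional simplices are not settled here.

## A Proofs and Details in Section 3

*Proof of Proposition 3.1.* Let $G$ and $\tilde G$ be the derivatives of agent $i$'s expected loss under $\mathcal D(\theta)$ and $\mathcal D(\theta')$. The assumptions give $|G-\tilde G|\le\beta s\|\theta-\theta'\|$ pointwise.

Put $p=f_i(\theta)$ and $p'=f_i(\theta')$. Optimality gives $G(p)(p'-p)\ge0\ge\tilde G(p')(p'-p)$. By strong convexity,
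$$\gamma(p'-p)^2\le\big(G(p')-G(p)\big)(p'-p)\le\big(G(p')-\tilde G(p')\big)(p'-p).$$
This proves the first part.

In a regression instance, equip the data with the maximum norm. Then $\gamma=\beta=2$, and using the same noise for both profiles shows that we may take $s=\rho$. The expected loss of a parameter $p$ is $(f_i(\theta)-p)^2+1$. So the best response is $f_i(\theta)$, and the total loss is $n+\sum_i(f_i(\theta)-\theta_i)^2$. Its minimum is $n$, by Brouwer's theorem. ∎

*Proof of Proposition 3.2.* The map $f/\kappa$ is a $(\rho/\kappa)$-contraction of the cube. At its fixed point $z$,
$$\|f(z)-z\|=(1-1/\kappa)\|f(z)\|\le1-1/\kappa<\epsilon.$$
After $t$ updates, all gaps are at most $1-1/\kappa+2(1+\rho)(\rho/\kappa)^t$. ∎

## B Proof and Details for Theorem 4.2

*The record box stays $\xi$-certified.* This holds initially. Every deployed profile lies in the current core, and hence in the current box. The box only grows, so conditions that already hold continue to hold.

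Suppose $b_i$ is raised to $y_i-\eta$ after the deployment of $\theta$. Then the new value satisfies $b_i\le1-\eta=R$ and
$$f_i(\theta)\ge y_i-\xi=b_i+\eta-\xi.$$
The same argument applies to $a_i$.

*Each epoch ends near the fixed point.* Let $q=\rho/\kappa$. The function $\log\frac{1+x}{1-x}$ has derivative at least $2$. It equals $\log\rho$ at $\epsilon_*$ and $\log\kappa$ at $\epsilon_*+\delta$. Hence $q\le e^{-2\delta}$. Since $\delta<1/5$, this gives $1-q\ge\delta$.

Fix an epoch, and let $z$ be the point of Lemma 4.3 for its box. The first profile of the epoch lies in the core, so it is within $R$ of $z$. Each of the next $\tau-1$ updates differs from $\Phi$ by at most $\xi/\kappa$. We also have $(1+\rho)R\le2$ and $(1+\rho)/\kappa\le2$. The last profile $\theta$ of the epoch therefore satisfies
$$(1+\rho)\|\theta-z\|\le2q^{\tau-1}+\frac{2\xi}{1-q}\le\frac\delta2+\frac\delta2=\delta.\tag{8}$$

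*An agent with a large gap updates its records.* Suppose agent $i$ makes no update at the end of the epoch. Then $y_i\le b_i+\eta+\delta$, so (8) gives
$$f_i(z)-b_i\le\eta+2\delta+\xi.$$
Similarly, $a_i-f_i(z)\le\eta+2\delta+\xi$. By Lemma 4.3, $|f_i(z)-z_i|\le\eta+2\delta+\xi$. Using (8) once more,
$$|f_i(\theta)-\theta_i|\le\eta+3\delta+\xi\le\epsilon_*+5\delta=\epsilon .$$

*Counting.* Every update increases $b_i-a_i$ by more than $\delta$, and $b_i-a_i\le2$. So each agent updates at most $2/\delta$ times. This proves the first assertion of the theorem.

It follows that at most $2n/\delta$ epochs end with some gap above $\epsilon$. Likewise, at most $2/(\alpha\delta)$ epochs end with more than $\alpha n$ gaps above $\epsilon$. Since $\tau=O(\delta^{-1}\log(1/\delta))$, parts 1 and 2 follow.

Finally, suppose $\xi=0$. After the last update of any record, the dynamics iterate one fixed contraction $\Phi$, so they converge. Every later epoch ends in an $\epsilon$-stable profile. By continuity, the limit is $\epsilon$-stable. ∎

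## C Proof and Details for Theorem 4.4

Draw $\sigma\in\{-1,1\}^n$ uniformly, and define
$$f_1(\theta)=\sigma_1,\qquad f_i(\theta)=\sigma_i\min\Big\{1,\ \rho\min_{j<i}(\sigma_j\theta_j)_+\Big\}\quad(i\ge2).$$
This map is $\rho$-Lipschitz. If $\theta$ is $\epsilon$-stable, induction on $i$ gives $f_i(\theta)=\sigma_i$ and $\sigma_i\theta_i\ge1-\epsilon\ge1/\rho$.

Define the *guess* of a profile to be its vector of signs, with the sign of $0$ taken to be $1$. An $\epsilon$-stable profile guesses $\sigma$ correctly. By averaging over the algorithm's randomness, we may assume that it is deterministic. We count the vectors $\sigma$ that it guesses correctly within $T\le n/4$ rounds.

Let $j_t$ be the first coordinate at which the guess of round $t$ is wrong, with $j_t=n+1$ for a correct guess. If $j_t\le n$, then $f_i(\theta)=0$ for all $i>j_t$. In that case the profile and $j_t$ determine $\sigma_1,\dots,\sigma_{j_t}$, and hence the entire feedback.

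Let $S\subseteq[n]$ be the set of running maxima of $j_1,j_2,\dots$ before the first correct guess. Then $|S|<T$. We claim that $S$ determines the run up to and including that guess.

Suppose the earlier rounds have been reconstructed, and let $j$ be the current maximum, with $j=0$ at the start. Then $\sigma_1,\dots,\sigma_j$ and the next profile are known. If the next guess disagrees with this prefix, then $j_t$ is known. Otherwise $j_t$ is the smallest element of $S\cup\{n+1\}$ above $j$. This proves the claim.

Thus $S$ determines $\sigma$. By Hoeffding's inequality, the success probability is at most
$$2^{-n}\sum_{k\le n/4}\binom nk\le e^{-n/8}.\qquad∎$$

## D Proofs and Details for Theorem 4.5

*Proof of Lemma 4.8.* For $s\ge0$, define a probability vector $P(s)$ by
$$P(s)_t=(1-|s-t|)_+,\qquad t\in\mathbb N.$$
Put $P(s)=P(0)$ for $s<0$. This path visits the unit vectors in order, and it is $2$-Lipschitz as a map into $\ell_1$. Let $D(x)=\inf_s\|x-P(s)\|$.

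Suppose $D(x)<1/5$. Then $x$ lies in the open ball of radius $1/5$ around some $P(s_0)$ with $s_0\ge0$. Put $t_0=\lfloor s_0\rfloor$ and $\omega_t=(x_t-1/5)_+$. Throughout this ball, $\omega_t=0$ for $t\notin\{t_0,t_0+1\}$, and some $k\in\{t_0,t_0+1\}$ has $x_k>3/10$. Hence
$$\pi(x):=\frac{\sum_tt\,\omega_t}{\sum_t\omega_t}=t_0+\frac{\omega_{t_0+1}}{\omega_{t_0}+\omega_{t_0+1}}$$
is well defined, and its denominator exceeds $1/10$. So $\pi$ is $10$-Lipschitz on the ball. Also, $|\pi(x)-k|\le1$.

Define
$$h=\Pi_{[-2,2]}(6-80D),\qquad\lambda=\Pi_{[0,1]}(3-20D),$$
$$\mu(x)=\lambda\,P\big(\pi(x)+h\big)+(1-\lambda)\,P(0).$$
When $D\ge3/20$ we have $\lambda=0$, and the formula means $\mu(x)=P(0)$.

For part 1, note that $\mu$ is constant on the open set $\{D>3/20\}$. On the open set $\{D<1/5\}$, it is locally Lipschitz into $\ell_1$ with constant
$$2(10+80)+2\cdot20=220.$$
These two sets cover the space, so the bound holds along every segment.

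For part 2 there are three cases.

- If $D\le1/20$, then $\mu(x)=P(\pi+2)$. So $\mu_k(x)=0$, while $x_k>3/10$.
- If $2/20<D<3/20$ and $\pi>2$, then $k>1$, and $\mu(x)$ is a mixture of $P(0)$ and $P(\pi-2)$. Again $\mu_k(x)=0$.
- In all other cases $D>1/20$ and $\mu(x)$ lies on the path. So $\|\mu(x)-x\|\ge D$.

For part 3, the hypothesis gives $\pi(x)\le j$ whenever $\pi(x)$ is defined. Thus $\pi+h\le j+2$. ∎

*Proof of Lemma 4.9.* Let $N=\lfloor e^{c_0m}\rfloor$. Draw $v_0,\dots,v_{2N+2}$ independently and uniformly from $\{-1,1\}^m$. Write $\langle z,v\rangle=\frac1m\sum_iz_iv_i$. Define
$$x_t(z)=\begin{cases}\big(\langle z,v_t\rangle-\frac1{80}\big)_+&t\le2N,\\0&t>2N,\end{cases}\qquad\quad g(z)=\sum_t\mu_t\big(x(z)\big)\,v_t .$$
By part 3 of Lemma 4.8, $g(z)$ is a convex combination of $v_0,\dots,v_{2N+2}$. Since $\|x(z)-x(z')\|\le|z-z'|_1$, part 1 gives the Lipschitz bound.

*Queries advance slowly.* We may assume that the algorithm is deterministic. Run it against a modified oracle, which answers the $k$-th query $z^k$ after replacing $x_t(z^k)$ by $0$ for all $t>2k-2$. By part 3 of Lemma 4.8, this answer is determined by $z^k$ and $v_0,\dots,v_{2k}$. By induction, $z^k$ is independent of $v_t$ for every $t>2k-2$.

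Consider the event that both of the following hold:

- $\langle z^k,v_t\rangle\le1/80$ for all $k\le N$ and $2k-2<t\le2N$;
- $|\langle v_s,v_t\rangle|\le1/80$ for all $s\ne t$.

By Hoeffding's inequality and a union bound, this event fails with probability at most
$$\big(2N^2+(2N+3)^2\big)\,e^{-m/12800}\le e^{-c_0m}$$
for large $m$. On the event, the modification changes no answer. The first $N$ queries of the true run are then $z^1,\dots,z^N$.

*Every query has a large displacement.* Work on this event. Let $z=z^k$ with $k\le N$, and write $x=x(z)$ and $\mu=\mu(x)$. Both $x_t$ and $\mu_t$ vanish for $t>2N$.

For $t\le2N$, near-orthogonality gives $|\langle g(z),v_t\rangle-\mu_t|\le1/80$. Since $\mu_t\ge0$,
$$|x_t-\mu_t|\le|\langle z,v_t\rangle-\mu_t|+\frac1{80}\le|z-g(z)|_1+\frac1{40}.$$
By part 2 of Lemma 4.8, the supremum of the left side over $t$ is at least $1/20$. Hence $|z-g(z)|_1\ge1/40$. ∎
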